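# Stochastic Frank Wolfe with Momentum for Constrained Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear minimizations are needed for Lipschitz nonconvex optimization over a compact convex set. We give a variant of stochastic Frank Wolfe with momentum that reaches a $\delta$-Goldstein Frank Wolfe gap of $\epsilon$ with $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients and $\mathcal O(\delta^{-1}\epsilon^{-2})$ linear minimizations, in any dimension. It evaluates gradients within distance $\delta$ of the set. The best previous dimension-free bound on linear minimizations was $\mathcal O(\delta^{-1}\epsilon^{-5})$. We prove a matching lower bound whenever $\epsilon^{\mathcal O(1)}\le\delta\le\mathcal O(\epsilon)$. It applies to all randomized algorithms, even those given the objective in full.

## 1 Introduction

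### 1.1 Background

The Frank Wolfe algorithm (Frank & Wolfe, 1956) accesses its constraint set through a linear minimization oracle (LMO). For smooth nonconvex objectives, $\mathcal O(\epsilon^{-2})$ LMO calls bring the Frank Wolfe gap below $\epsilon$, even with stochastic gradients (Lacoste-Julien, 2016; Reddi et al., 2016). For nonsmooth convex objectives, $\Theta(\epsilon^{-2})$ calls are necessary and sufficient to find an $\epsilon$-optimal point (Lan, 2013; Thekumparampil et al., 2020).

Anonymous (n.d.) analyzes stochastic Frank Wolfe with momentum (SFWM) on smooth objectives, and applies Frank Wolfe methods to training ResNet18 and to adversarial attacks. With ReLU activations, both problems are nonsmooth and nonconvex. For this class, stationarity is measured with the Goldstein subdifferential of radius $\delta$ (Goldstein, 1977; Zhang et al., 2020). Liu et al. (2024) introduced the corresponding Frank Wolfe gap.

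### 1.2 Motivation

**1. Can the momentum factor disappear from the analysis?** The usual analysis of momentum (Mokhtari et al., 2020) bounds the distance between the momentum vector and the current gradient. With learning rate $\gamma$ and momentum factor $\beta$, this costs a term proportional to $\gamma/(1-\beta)$.

Anonymous (n.d.) states bounds that contain no $\beta$. They rest on Lemma A.3 of that paper, which is false. Without noise, the lemma would make the momentum vector equal to the gradient, whereas the first momentum vector is $1-\beta$ times the gradient. We ask which $\beta$-free statement is true, and what it makes possible.

**2. How many linear minimizations does a nonsmooth nonconvex problem need?** Buzaglo & Kornowski (2026) obtained the sample complexity $\mathcal O(\delta^{-1}\epsilon^{-3})$. They showed that it is optimal for zero-respecting algorithms, under conditions on the parameters. Their method makes $\mathcal O(\delta^{-1}\epsilon^{-5})$ LMO calls. The method of Liu et al. (2024) has a better dependence on $\epsilon$ in its LMO calls, but pays extra powers of the dimension $d$ (Table 1). Buzaglo & Kornowski (2026, Remark 6.3) leave the optimal tradeoff between samples and LMO calls open.

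**Table 1:** Orders of the cost of reaching a $\delta$-Goldstein Frank Wolfe gap of $\epsilon$. The Lipschitz constant, diameter and initial suboptimality are set to 1, and $\Omega$ is the constraint set.

| Result | Access to objective | Query points | Samples | LMO calls |
|---|---|---|---|---|
| Liu et al. (2024) | values | within $\delta$ of $\Omega$ | $d^{3/2}\delta^{-1}\epsilon^{-3}$ | $d^{1/2}\delta^{-1}\epsilon^{-2}$ |
| Buzaglo & Kornowski (2026) | values | within $\delta$ of $\Omega$ | $d\,\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-5}$ |
| Buzaglo & Kornowski (2026) | gradients | in $\Omega$ | $\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-5}$ |
| **Section 4.1** | gradients | within $\delta$ of $\Omega$ | $\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-2}$ |
| **Section 4.2** | values | within $\delta$ of $\Omega$ | $d\,\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-2}$ |
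| **Theorem 3.3** (lower bound) | unrestricted | anywhere | unlimited | $\delta^{-1}\epsilon^{-2}$ |

### 1.3 Contribution

**1. An algorithm with $\mathcal O(\delta^{-1}\epsilon^{-2})$ LMO calls (Sections 3.1 and 3.2).** The $\beta$-free bound becomes true when the gap is evaluated with the momentum vector in place of the gradient (Proposition 3.1). This suits Goldstein stationarity, whose certificates are themselves averages of gradients. We use it to reduce the number of LMO calls by a factor of $\epsilon^{-3}$ without increasing the order of the number of samples.

**2. A matching lower bound (Section 3.3).** If $\epsilon^{\mathcal O(1)}\le\delta\le\mathcal O(\epsilon)$, no algorithm can do with fewer LMO calls, up to a constant. In this range extra samples cannot save LMO calls, so there is no tradeoff. When $\delta$ and $\epsilon$ are comparable, the LMO complexity is $\Theta(\epsilon^{-3})$.

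Several ingredients come from earlier work.

- Coupling a feasible and an unconstrained iterate by a quadratic penalty follows the convex method of Thekumparampil et al. (2020). Silveti-Falls et al. (2026) use Moreau smoothing in a nonconvex Frank Wolfe method.
- Our unconstrained iterate follows the online-to-nonconvex conversion of Cutkosky et al. (2023).
- Our momentum inequality is a be-the-leader argument (Kalai & Vempala, 2005). Related potentials appear in Li et al. (2021) and Chen et al. (2024).
- The lower bound draws on the sparsity arguments of Jaggi (2013) and Lan (2013), and on the randomly hidden chains of Carmon et al. (2020).

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ its closed unit ball, and $[n]:=\{1,\dots,n\}$. Projection onto $\rho\mathbb B$ is a rescaling, denoted by $\Pi_\rho$. For a Lipschitz function $f$ with Clarke subdifferential $\partial f$, define
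$$\partial_\delta f(\theta):=\operatorname{conv}\bigcup_{\|y-\theta\|\le\delta}\partial f(y),\qquad f_r(y):=\mathbb E_{u\sim\mathrm{Unif}(\mathbb B)}[f(y+ru)].$$
The set $\partial_\delta f(\theta)$ is compact and convex. We use the following standard facts (see Lin et al., 2022). If $f$ is $G$-Lipschitz, then $f_r$ is $G$-Lipschitz and continuously differentiable, $|f_r-f|\le Gr$, and $\nabla f_r(y)\in\partial_rf(y)$.

**Assumption 2.1.**

(A1) *The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. A call $\mathrm{LMO}(q)$ returns a minimizer of $\langle q,\cdot\rangle$ over $\Omega$.*

(A2) *The function $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz, and the initial point $\theta_0\in\Omega$ satisfies $f(\theta_0)-\min_\Omega f\le\Delta$.*

(A3) *Given $y$ and $r>0$, we can draw a fresh sample $\mathsf g(y;r)$ with $\mathbb E[\mathsf g(y;r)]=\nabla f_r(y)$ and $\mathbb E\|\mathsf g(y;r)\|^2\le M^2$, where $M\ge G$.*

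Section 4 obtains (A3) from one stochastic gradient, or two stochastic function values, evaluated in $y+r\mathbb B$. Define
$$\operatorname{gap}(\theta,g):=\max_{v\in\Omega}\langle g,\theta-v\rangle,\qquad \mathcal G_\delta(\theta):=\min_{g\in\partial_\delta f(\theta)}\operatorname{gap}(\theta,g).$$
For $\theta\in\Omega$, the function $\operatorname{gap}(\theta,\cdot)$ is nonnegative and $D$-Lipschitz.

**Problem 2.1.** *Under Assumption 2.1, find a random point $\theta\in\Omega$ with $\mathbb E[\mathcal G_\delta(\theta)]\le\epsilon$.*

For convex $f$, one has $f(\theta)-\min_\Omega f\le\mathcal G_\delta(\theta)+2G\delta$. Thus, for $\delta=\mathcal O(\epsilon/G)$, Problem 2.1 extends the problem of finding an $\mathcal O(\epsilon)$-minimizer.

### 2.1 Stochastic Frank Wolfe algorithms with momentum

**Algorithm 1: SFWM.** Start from $\theta_1\in\Omega$ and $m_0=0$. Given $\gamma\in(0,1]$, factors $\beta_t\in[0,1)$ and input vectors $p_t$, set
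$$m_t=\beta_tm_{t-1}+(1-\beta_t)p_t,\qquad v_t=\mathrm{LMO}(m_t),\qquad\theta_{t+1}=\theta_t+\gamma(v_t-\theta_t).$$

Ordinarily $p_t$ is a mini-batch gradient. In Algorithm 2, the gradients instead move an auxiliary point $z$, which is tied to $\theta$ by the potential
$$H(\theta,z):=f_r(z)+\frac\lambda2\|\theta-z\|^2 .$$
The input to SFWM is a batch average of $\nabla_\theta H=\lambda(\theta-z)$.

**Algorithm 2: Tethered SFWM.** The inputs are $\theta_0\in\Omega$, a radius $\delta\in(0,D]$, a number of epochs $P$, an epoch length $K$ and a batch size $b$. Set
$$r=\frac\delta4,\qquad\lambda=\frac Gr,\qquad\gamma=\frac r{KD},\qquad\rho=\frac r{Kb},\qquad\eta=\frac{\rho}{4M\sqrt{Kb}}.$$

```
θ ← θ₀,  z ← θ₀
for e = 1, …, P:
    m ← 0,  u ← 0
    for t = 1, …, K:
        p ← 0
        repeat b times:
            draw s uniformly from [0,1]
            g ← fresh sample g(z + s·u; r)
            a ← λ(θ − z − u/2)
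            p ← p + a/b
            z ← z + u
            u ← Π_ρ(u − η(g − a))
        m ← (1 − 1/t)·m + p/t
        θ ← θ + γ(LMO(m) − θ)
    θ^(e) ← θ
    z ← θ + Π_r(z − θ)
return θ^(e) for a uniformly random e in [P]
```

Algorithm 2 makes $PK$ LMO calls and draws $PKb$ samples.

## 3 Theoretical Main Results

### 3.1 Convergence analyses using a constant learning rate

We begin with a valid form of Theorem 3.1 of Anonymous (n.d.). The right-hand side is unchanged, but the gap is evaluated with $m_t$. The proof is in Appendix A.

**Proposition 3.1.** *Suppose that (A1) holds and $\nabla f$ is $L$-Lipschitz on $\Omega$. Run Algorithm 1 with $\beta_t=\beta$ and inputs satisfying $\mathbb E\|p_t-\nabla f(\theta_t)\|^2\le\sigma^2/b$. Then, for every $\beta\in[0,1)$,*
$$\frac1T\sum_{t=1}^T\mathbb E[\operatorname{gap}(\theta_t,m_t)]\le\frac{f(\theta_1)-\min_\Omega f}{\gamma T}+\frac{D\sigma}{\sqrt b}+\frac{LD^2\gamma}2 .$$

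In Algorithm 2, the smoothness constant in $\theta$ is $\lambda$ and the momentum averages up to $K$ inputs. The usual analysis would therefore lose $\lambda D^2\gamma K=GD$, which is the trivial bound on the gap. The inequality behind Proposition 3.1 removes the factor $K$ and gives the following result, proved in Appendix B.

**Theorem 3.1 (Constant Learning Rate and Constant Batch Size).** *Under Assumption 2.1, Algorithm 2 satisfies*
$$\frac1P\sum_{e=1}^P\mathbb E[\mathcal G_\delta(\theta^{(e)})]\le\frac{4D(\Delta+G\delta)}{\delta P}+\frac{GD}K+\frac{5MD}{\sqrt{Kb}} .$$

For $\epsilon\le GD$, each term is at most $\epsilon/3$ when
$$P=\left\lceil\frac{12D(\Delta+G\delta)}{\delta\epsilon}\right\rceil,\qquad K=\left\lceil\frac{3GD}\epsilon\right\rceil,\qquad b=\left\lceil\frac{75M^2D}{G\epsilon}\right\rceil .$$

**Corollary 3.1.** *For $\epsilon\le GD$ and $\delta\le D$, Algorithm 2 solves Problem 2.1 with*
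$$\mathcal O\!\left(\frac{(\Delta+G\delta)GD^2}{\delta\epsilon^2}\right)\text{ LMO calls and }\ \mathcal O\!\left(\frac{(\Delta+G\delta)M^2D^3}{\delta\epsilon^3}\right)\text{ samples.}$$

The number of LMO calls depends on neither the dimension nor the noise level.

### 3.2 Convergence analysis using a decaying learning rate

Anonymous (n.d.) asks for convergence along a single run whose length is not fixed beforehand. A stagewise schedule provides it. The proof is in Appendix C.

**Theorem 3.2 (Decaying Learning Rate and Increasing Batch Size).** *Suppose that Assumption 2.1 holds. At stage $q=1,2,\dots$, run Algorithm 2 from the preceding output (from $\theta_0$ if $q=1$), with $\delta_q=2^{-q}D$, $K=b=2^q$ and $P=4^q$. Its output $\hat\theta_q$ satisfies*
$$\mathbb E[\mathcal G_{\delta_q}(\hat\theta_q)]\le12MD\,2^{-q}.$$
*The first $q$ stages use at most $2\cdot8^q$ LMO calls and $2\cdot16^q$ samples. Almost surely, $\mathcal G_{\delta_q}(\hat\theta_q)\to0$, and every accumulation point $\theta$ of $(\hat\theta_q)$ has some $g\in\partial f(\theta)$ with $\operatorname{gap}(\theta,g)=0$.*

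### 3.3 Lower bound on the number of linear minimizations

Here an algorithm may use randomness, perform any computation and send any vector to the LMO. Its output need not be a combination of the answers. The LMO breaks ties by returning the minimizer of least norm.

**Theorem 3.3 (Lower Bound).** *For each integer $\nu\ge2$ there is $c>0$ with the following property. Suppose that*
$$\epsilon\le cGD,\qquad D\left(\frac\epsilon{GD}\right)^\nu\le\delta\le\frac{c\,\epsilon}G,\qquad\frac{G\delta}c\le\Delta\le GD .$$
*Then there are a dimension $d$, a $G$-Lipschitz function $f$ on $\mathbb R^d$ with $f(0)-\inf f\le\Delta$, and a finite family of compact convex sets, each containing $0$ and of diameter at most $D$, such that the following holds. Consider any algorithm that knows $f$ and the family and makes at most*
$$c\,\frac{\Delta GD^2}{\delta\epsilon^2}$$
*LMO calls. For some set $\Omega$ in the family, with probability at least $9/10$, its output $\theta$ lies outside $\Omega$ or satisfies $\mathcal G_\delta(\theta)\ge2\epsilon$.*

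This matches Corollary 3.1. Increasing $\epsilon$ by a constant factor extends the upper end of the range to any $\delta=\mathcal O(\epsilon/G)$.

The proof is in Appendix D. The objective descends through about $\Delta/(G\delta)$ rungs. At each rung, the direction leading to the next one is hidden behind about $(GD/\epsilon)^2$ decoy directions, which the LMO reveals one at a time. A penalty on the decoys prevents them from creating stationary points.

## 4 Application to Adversarial Attacks

In an adversarial attack, $\Omega$ is the set of permitted perturbed inputs and $f$ is the negative loss of the classifier. Write $f=\mathbb E_\xi F(\cdot,\xi)$, where $\xi$ is any randomness in the classifier. Suppose that $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\mathbb E[L(\xi)^2]\le G^2$. This covers ReLU classifiers with the cross entropy loss. In Sections 4.1 and 4.2 we take $\Delta\ge G\delta$.

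### 4.1 White-box attack

Take $\mathsf g(y;r)=\nabla F(y+ru,\xi)$ with $u$ uniform in $\mathbb B$. The gradient exists almost surely, and (A3) holds with $M=G$. Corollary 3.1 gives $\mathcal O(\Delta G^2D^3/(\delta\epsilon^3))$ gradients and $\mathcal O(\Delta GD^2/(\delta\epsilon^2))$ LMO calls.

### 4.2 Black-box attack

With $u$ uniform on the unit sphere, take
$$\mathsf g(y;r)=\frac d{2r}\big(F(y+ru,\xi)-F(y-ru,\xi)\big)u .$$
This estimator has mean $\nabla f_r(y)$ and second moment at most $16\sqrt{2\pi}\,dG^2$ (Lin et al., 2022; Kornowski & Shamir, 2024). Hence $\mathcal O(d\Delta G^2D^3/(\delta\epsilon^3))$ function values suffice, with the same number of LMO calls as in Section 4.1. This is the oracle model in which Buzaglo & Kornowski (2026) pose the tradeoff question.

### 4.3 Keeping all queries feasible

By Lemma A.3, both attacks evaluate $F$ within distance $\delta$ of $\Omega$. If a ball $o+R\mathbb B\subset\Omega$ is known, every evaluation can be kept inside $\Omega$.

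Let $\chi=\epsilon/(2GD)$ and $\Omega'=(1-\chi)\Omega+\chi o$. Run Algorithm 2 on $\Omega'$ from $(1-\chi)\theta_0+\chi o$, with accuracy $\epsilon/2$ and radius $\delta'=\min\{\delta,\chi R\}$. The queries are feasible because $\Omega'+\chi R\mathbb B\subset\Omega$. Each point of $\Omega$ is within $\chi D$ of its image in $\Omega'$, so the gaps over the two sets differ by at most $\epsilon/2$. Corollary 3.1 therefore holds with $\delta'$ and $\Delta+\epsilon$ in place of $\delta$ and $\Delta$.

## 5 Conclusions

A $\beta$-free inequality for SFWM yields a method for nonsmooth nonconvex problems that uses $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients and $\mathcal O(\delta^{-1}\epsilon^{-2})$ LMO calls. The number of LMO calls is optimal for $\epsilon^{\mathcal O(1)}\le\delta\le\mathcal O(\epsilon)$. We have not proved optimality outside this range, in particular for $\delta\gg\epsilon/G$. We also do not know whether the same upper bound holds on arbitrary sets when all gradient queries must be feasible.

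## References

Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Manuscript under review, n.d.

G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. *ICLR*, 2024.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

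A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

B. Li, A. Sadeghi, and G. Giannakis. Heavy ball momentum for conditional gradient. *NeurIPS*, 2021.

T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

Z. Liu, C. Chen, L. Luo, and B. K. H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. *ICML*, 2024.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 2020.

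S. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*, 2016.

A. Silveti-Falls, C. Molinari, and Z. Woodstock. Frank-Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems. arXiv:2606.00853, 2026.

K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proposition and Lemmas

**Lemma A.1.** *Run Algorithm 1 with arbitrary inputs. Let $W_t:=\operatorname{gap}(\theta_t,m_t)$ and $W_0:=0$. Then, for $t\ge1$,*
$$\operatorname{gap}(\theta_{t+1},m_t)\le W_t,\qquad(1-\beta_t)\langle p_t,\theta_t-v_t\rangle\ge W_t-\beta_tW_{t-1}.$$

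*Proof.* Since $v_t$ minimizes $\langle m_t,\cdot\rangle$, we have $\operatorname{gap}(\theta_{t+1},m_t)=\langle m_t,\theta_{t+1}-v_t\rangle=(1-\gamma)W_t$. Next,
$$(1-\beta_t)\langle p_t,\theta_t-v_t\rangle=W_t-\beta_t\langle m_{t-1},\theta_t-v_t\rangle .$$
The last inner product is at most $\operatorname{gap}(\theta_t,m_{t-1})\le W_{t-1}$. □

*Proof of Proposition 3.1.* Smoothness gives
$$f(\theta_{t+1})\le f(\theta_t)-\gamma\langle p_t,\theta_t-v_t\rangle+\gamma D\|p_t-\nabla f(\theta_t)\|+\tfrac12LD^2\gamma^2 .$$
By Lemma A.1,
$$\sum_{t=1}^T\langle p_t,\theta_t-v_t\rangle\ge\sum_{t=1}^TW_t+\frac\beta{1-\beta}W_T\ge\sum_{t=1}^TW_t.$$
Sum the first inequality, take expectations and divide by $\gamma T$. □

The next lemma is the regret bound of Zinkevich (2003).

**Lemma A.2.** *If $u_1=0$ and $u_{i+1}=\Pi_\rho(u_i-\eta h_i)$, then*
$$\sum_{i=1}^N\langle h_i,u_i\rangle\le-\rho\Big\|\sum_{i=1}^Nh_i\Big\|+\frac{\rho^2}{2\eta}+\frac\eta2\sum_{i=1}^N\|h_i\|^2 .$$

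*Proof.* For $\|u\|\le\rho$, we have $\|u_{i+1}-u\|^2\le\|u_i-u\|^2-2\eta\langle h_i,u_i-u\rangle+\eta^2\|h_i\|^2$. Sum over $i$ and choose $u$ to minimize $\langle\sum_ih_i,u\rangle$. □

**Lemma A.3.** *Algorithm 2 has the following properties.*

(i) *Every point of the polygonal path of $z$ in an epoch is within $2r$ of $\Omega$, and within $3r$ of every value of $\theta$ in that epoch.*

(ii) *The last line of an epoch does not increase $H$.*

(iii) *$H(\theta_0,\theta_0)-H(\theta,z)\le\Delta+G\delta$ for all $\theta\in\Omega$ and all $z$.*

*Proof.* (i) An epoch starts with $\|z-\theta\|\le r$. Before its last line, $z$ travels at most $Kb\rho=r$ and $\theta$ travels at most $K\gamma D=r$.

(ii) If $l=\|z-\theta\|>r$, the change in $H$ is at most $G(l-r)-\frac G{2r}(l^2-r^2)\le0$. Otherwise $z$ is unchanged.

(iii) We have $H(\theta_0,\theta_0)\le f(\theta_0)+Gr$. With $l=\|z-\theta\|$,
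$$H(\theta,z)\ge f_r(\theta)-Gl+\frac{Gl^2}{2r}\ge\min_\Omega f-\frac32Gr .$$
The difference is at most $\Delta+\frac52Gr\le\Delta+G\delta$. □

## B Proof of Theorem 3.1

*Proof.* Fix an epoch $e$ and let $N=Kb$. At inner step $i\in[N]$, let $u_i$ be the increment of $z$, $y_i$ the sampling point, $g_i$ the sample and $a_i$ the value of $a$. Put
$$h_i=g_i-a_i,\qquad\bar h=\frac1N\sum_ih_i,\qquad\bar g=\frac1N\sum_i\nabla f_r(y_i).$$
Lemma A.3(i) gives $\|a_i\|\le3G$, so $\mathbb E\|h_i\|^2\le(M+3G)^2\le16M^2$.

**Steps in $z$.** Condition on the history before step $i$. Then
$$f_r(z+u_i)-f_r(z)=\int_0^1\langle\nabla f_r(z+su_i),u_i\rangle\,ds=\mathbb E\langle g_i,u_i\rangle .$$
The quadratic part of $H$ changes by exactly $-\langle a_i,u_i\rangle$. By Lemma A.2 and the choice of $\eta$, the total expected change in $H$ from these steps is
$$\mathbb E\sum_i\langle h_i,u_i\rangle\le-r\,\mathbb E\|\bar h\|+\frac{4Mr}{\sqrt N}.\tag{1}$$

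**Steps in $\theta$.** These are the steps of Algorithm 1 with $\beta_t=1-1/t$. Let $z_t$ be the value of $z$ at the end of batch $t$. The midpoint of the $j$th increment in that batch is within $(b-j+\frac12)\rho$ of $z_t$. Averaging over $j$ gives
$$\|p_t-\lambda(\theta_t-z_t)\|\le\frac{\lambda b\rho}2=\frac G{2K}.$$
Since $\gamma D=r/K$,
$$\begin{aligned}H(\theta_{t+1},z_t)-H(\theta_t,z_t)&\le-\gamma\langle p_t,\theta_t-v_t\rangle+\frac{\gamma DG}{2K}+\frac{\lambda\gamma^2D^2}2\\&=-\gamma\langle p_t,\theta_t-v_t\rangle+\frac{Gr}{K^2}.\end{aligned}$$
Lemma A.1 gives $\langle p_t,\theta_t-v_t\rangle\ge tW_t-(t-1)W_{t-1}$. The total change from these steps is therefore at most
$$-\frac rDW_K+\frac{Gr}K.\tag{2}$$

**The certificate.** Each $y_i$ is within $3r$ of $\theta^{(e)}=\theta_{K+1}$. Hence $\nabla f_r(y_i)\in\partial_{4r}f(\theta^{(e)})$, and so $\bar g\in\partial_\delta f(\theta^{(e)})$. As $m_K=\frac1N\sum_ia_i$,
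$$\bar g-m_K=\bar h-\frac1N\sum_i\big(g_i-\nabla f_r(y_i)\big).$$
The summands are martingale differences with second moments at most $M^2$. Using $\operatorname{gap}(\theta_{K+1},m_K)\le W_K$, we obtain
$$\mathbb E[\mathcal G_\delta(\theta^{(e)})]\le\mathbb E[W_K]+D\,\mathbb E\|\bar h\|+\frac{MD}{\sqrt N}.\tag{3}$$

Let $H_e$ be the value of $H$ after epoch $e$, with $H_0=H(\theta_0,\theta_0)$. Combining (1)–(3) with Lemma A.3(ii) yields
$$\mathbb E[\mathcal G_\delta(\theta^{(e)})]\le\frac Dr\,\mathbb E[H_{e-1}-H_e]+\frac{GD}K+\frac{5MD}{\sqrt N}.$$
Average over $e$ and apply Lemma A.3(iii). □

## C Proof of Theorem 3.2

*Proof.* Every feasible starting point has suboptimality at most $GD$, and $\delta_q\le D/2$. Conditionally on the earlier stages, Theorem 3.1 bounds the expected gap by $(6G+G+5M)D2^{-q}\le12MD2^{-q}$. The oracle counts are geometric sums. The expected gaps are summable, so the gaps tend to zero almost surely.

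On this event, suppose that $\hat\theta_q\to\theta$ along a subsequence. Choose $g_q\in\partial_{\delta_q}f(\hat\theta_q)$ attaining $\mathcal G_{\delta_q}(\hat\theta_q)$. Since $\|g_q\|\le G$, a further subsequence has a limit $g$, and $\operatorname{gap}(\theta,g)=0$ by continuity. For each $\delta>0$, these $g_q$ eventually lie in the compact set $\partial_\delta f(\theta)$. Therefore $g\in\bigcap_{\delta>0}\partial_\delta f(\theta)=\partial f(\theta)$. □

## D Proof of Theorem 3.3

Symbols introduced in this appendix are local to it. Fix an integer $n\ge16$, a radius $\omega>0$ and $\kappa\in[n^{-1/2},1]$. Put
$$\ell=6\omega\kappa\sqrt n,\qquad s=\frac1{\kappa\sqrt n},\qquad[x]_0^q=\max\{0,\min\{x,q\}\}.$$
Note that $\omega\le\ell/6$ and $s\le1$.

### D.1 The objective

Consider blocks $S_0,\dots,S_J,Y_1,\dots,Y_J\in\mathbb R^Q$. No estimate in this subsection depends on $Q$. A *marked point* has one marked position in each block, the same for $S_{j-1}$ and $Y_j$, and all its unmarked entries are zero. Denote the marked entries of $S_j$ and $Y_j$ by $\tau_j$ and $y_j$.

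A *ladder* with rung lengths $\ell_1,\dots,\ell_J\ge\ell$ is a nonnegative Lipschitz function $\Lambda$ of these blocks with the properties below. They must hold on the open ball of radius $\omega$ around every marked point. The conditions on $y$ and $\tau$ refer to the center of the ball, and $\ell_0:=\ell$.

- **(L1)** $\Lambda$ depends only on the marked entries and is nondecreasing in each.
- **(L2)** It does not depend on $Y_j$ if $y_j\ge5\ell_j$, or on $S_j$ if $\tau_j\ge5\ell_j$.
- **(L3)** Suppose that $\tau\ge0$, $\tau_0>3\ell$, $\tau_J\le3\ell_J$, and $|y_j-\tau_j|\le\ell/2$ for all $j\in[J]$. Then some marked entry outside $S_0$ has partial derivative at least $s$ throughout the ball, wherever that derivative exists.

**Lemma D.1.** *For each $\nu$ there is $A\ge1$ with the following property. Let $1\le I\le n^\nu$ be an integer with $A\omega\max\{I,\sqrt n\}\le1$. Then, for a suitable $\kappa$, there is an $A$-Lipschitz ladder with $J\ge I/2$ rungs and values in $[0,A\omega I]$, such that*
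$$10\max_j\ell_j\le\kappa,\qquad100\sum_{j=1}^J\ell_j^2\le1.\tag{4}$$

*Proof.* For $p,q\ge\ell$, define
$$\phi_{p,q}(S,Y)=\max_{a\in[Q]}\Big[\min\{5q(S_a/p-1),\,Y_a+q\}\Big]_0^{5q}.$$
This function is nondecreasing and $\max\{1,5q/p\}$-Lipschitz. A position with $S_a\le p$ contributes zero, so only the marked position matters near a marked point. A position with $S_a\ge2p$ contributes $[Y_a+q]_0^{5q}$, which has slope one for $Y_a\in(-q,4q)$. The contribution of a position does not depend on $Y_a$ when $Y_a>4q$.

**Basic ladder.** The function $s\sum_{j=1}^J\phi_{\ell,\ell}(S_{j-1},Y_j)$ satisfies (L1) and (L2) with all lengths equal to $\ell$. For (L3), take the first $j\ge1$ with $\tau_j\le3\ell$. On the ball, the marked entry of $S_{j-1}$ exceeds $2\ell$ and that of $Y_j$ lies in $(-\ell,4\ell)$. The derivative in the latter is $s$.

The summands use disjoint blocks. Hence this ladder is $5s\sqrt J$-Lipschitz, and it is bounded by $5s\ell J=30\omega J$.

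If $I\le n$, take $J=I$ and $\kappa=\sqrt{I/n}$. The Lipschitz constant is 5, and (4) reduces to $60\omega\sqrt n\le1$ and $60\omega I\le1$. This proves the lemma in that case. From now on, let $I>n$ and $\kappa=1$.

**Joining ladders.** Suppose that $\Lambda$ is an $L$-Lipschitz ladder bounded by $R\ge\ell$, whose last rung has length $p$. Let $B'\le n$ be a positive integer and $q=R\sqrt{B'}$.

Take $B'$ copies $\Lambda^h$ of $\Lambda$. After copy $h$, insert a rung of length $q$ with blocks $Y^h,S^h$. The input block of copy $h$, which plays the role of $S_0$ for that copy, is $S^{h-1}$, where $S^0=S_0$. Write $S^h_*$ for the last $S$-block of copy $h$, and define
$$F_h=\Lambda^h+s\,\phi_{p,q}(S_*^h,Y^h)\in[0,6R],\qquad t_h=\max_aS^h_a,$$
$$\pi_0=1,\qquad\pi_h=\min_{i\le h}[t_i/q-2]_0^1 .$$
The new function is
$$\Lambda'=\frac{7R}q\sum_{h=1}^{B'}[t_h-q]_0^{3q}+\sum_{h=1}^{B'}(\pi_{h-1}-\pi_h)F_h .$$
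It takes values in $[0,27B'R]$.

The second sum equals $\int_0^1F_{h(u)}\,du$, where $h(u)$ is the first index with $[t_h/q-2]_0^1<u$, and the integrand is zero if there is none. With the $F_h$ held fixed, this sum is therefore $6R/q$-Lipschitz in each $t_i$, and it varies with $t_i$ only on $[2q,3q]$.

Consequently, with the $F_h$ held fixed, the slope of $\Lambda'$ in $t_i$ is zero outside $[q,4q]$ and lies in $[R/q,13R/q]$ inside. Here $R/q=1/\sqrt{B'}\ge s$. The weights $\pi_{h-1}-\pi_h$ are nonnegative and sum to at most one. These facts give (L1), (L2) and the Lipschitz bound
$$13+L+s\max\{1,5q/p\}.\tag{5}$$

For (L3), let $\tau^h$ be the marked entry of $S^h$. Take the first $h$ with $\tau^h\le3q+\omega$.

- If $\tau^h\ge q+\omega$, then $t_h\in(q,4q)$ on the ball, so the derivative in that entry is at least $s$.
- Otherwise $\pi_{h-1}=1$ and $\pi_h=0$ on the ball, so the second sum equals $F_h$. The marked input of copy $h$ exceeds $3\ell$. If the marked entry of $S_*^h$ is at most $3p$, apply (L3) to that copy. If it exceeds $3p$, then $s\phi_{p,q}$ has slope $s$ in the marked entry of $Y^h$, which stays in $(-q,4q)$.

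Thus $\Lambda'$ is a ladder.

**Iteration.** Let $B=\lfloor\sqrt n\rfloor\ge n^{1/4}$. Choose $l$ with $B^l\le I<B^{l+1}$, so that $2\le l\le4\nu$. Set $B_1=\dots=B_{l-1}=B$ and $B_l=\lfloor I/B^l\rfloor$.

Start from the basic ladder with $B$ rungs, which is 5-Lipschitz and bounded by $R_0=5\ell$. At step $i\in[l]$, join $B_i$ copies of the current ladder, obtaining the bound $R_i=27B_iR_{i-1}$.

At every step $q/p\le27B$, so by (5) the final Lipschitz constant is at most $5+148l$. The number of basic rungs is $B^lB_l\in[I/2,I]$. Since $\ell/B\le12\omega$, we have $R_l\le60\cdot27^l\omega I$.

The basic rungs contribute at most $I\ell^2\le36\omega^2I^2$ to $\sum_j\ell_j^2$, because $n<I$. The rungs created at step $i$ contribute $R_{i-1}^2B_i^2B_{i+1}\cdots B_l\le R_l^2$. All the claims follow when $A$ is large enough in terms of $\nu$. □

Fix a ladder from Lemma D.1. Freeze $S_0$ at $4\ell$ times the first basis vector. Add a variable $W$ consisting of $Jn$ further blocks in $\mathbb R^Q$, and define
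$$f(Y,S,W)=\max\{\|W\|-2\omega,0\}-\Lambda(Y,S).$$
This function is $(A+1)$-Lipschitz, and $f(0)-\inf f\le A\omega I$.

### D.2 The constraint sets

Let $\mathcal C$ consist of the points $(y,\tau,w)\in\mathbb R^J\times\mathbb R^J\times\mathbb R^{J\times n}$ with $\tau\ge0$, $\|\tau\|\le1$ and, for every $j\in[J]$,
$$y_j=\tau_j+\kappa\sum_{i=1}^nw_{j,i},\qquad\sum_{h<j}\|w_h\|_1^2+\Big(\|w_j\|_1+\frac{\tau_j}\kappa\Big)^2\le1.\tag{6}$$
This set is compact and convex and contains $0$. On it, $\|w\|\le1$ and $\|y\|\le2$. Hence it lies in $\sqrt6\,\mathbb B$, and its diameter is less than 5.

Give the free coordinates
$$w_{1,1},\dots,w_{1,n},\tau_1,\ w_{2,1},\dots,w_{2,n},\tau_2,\ \dots,\ \tau_J$$
the ranks $1,\dots,N$, where $N=J(n+1)$. Give $y_1$ rank 0, and give $y_{j+1}$ the rank of $\tau_j$. Let $\mathsf P_k$ be the projection onto the coordinates of rank at most $k$, and let $\mathcal C_k=\{x\in\mathcal C:\mathsf P_kx=x\}$.

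For $\alpha\in[Q]^N$, put $\alpha_0=1$. Let $U_\alpha$ be the linear isometry that places each coordinate of rank $k$ at position $\alpha_k$ of its own block. The ladder blocks of $U_\alpha x$, together with $S_0$, form a marked point.

**Lemma D.2.** *Let $x=(y,\tau,w)\in\mathcal C$ with $\tau_J\le3\ell_J$. Let $g$ belong to the closed convex hull of the gradients of $f$ at points of distance less than $\omega$ from $U_\alpha x$. Then*
$$\Gamma:=\max_{v\in\mathcal C}\langle g,U_\alpha(x-v)\rangle\ge\frac1{8\sqrt n}.$$

*Proof.* Write $\hat g=U_\alpha^\top g=(-a,-a',g_w)$. The following properties hold for each gradient on the ball, and hence for $g$.

(i) We have $a,a'\ge0$. Moreover, $a_j=0$ if $y_j\ge5\ell_j$, and $a'_j=0$ if $\tau_j\ge5\ell_j$. This follows from (L1) and (L2).

(ii) We have $\langle g_w,w\rangle\ge0$, and $\langle g_w,w\rangle\ge\|w\|/2$ if $\|w\|\ge3\omega$. To see this, let $W$ be the image of $w$ and let $\|W'-W\|<\omega$. The gradient in the $W$-variable vanishes unless $\|W'\|>2\omega$. In that case it equals $W'/\|W'\|$, whose inner product with $W$ is at least $\|W'\|-\omega>0$. If $\|w\|\ge3\omega$, this case always occurs, and the inner product is at least $\|w\|(\|w\|-\omega)/(\|w\|+\omega)\ge\|w\|/2$.

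(iii) If $\|w\|<3\omega$, one fixed entry of $(a,a')$ is at least $s$. This follows from (L3), since $|y_j-\tau_j|\le\kappa\sqrt n\|w\|\le\ell/2$.

Let $Z=\sum_j\ell_j(a_j+a'_j)$. By (i) and (ii), $\langle\hat g,x\rangle\ge-5Z$. By (4), $\mathcal C$ contains the point with $y_j=\tau_j=10\ell_j$ for all $j$ and zero $w$-part. Testing this point gives $\Gamma\ge5Z\ge-\langle\hat g,x\rangle$. Therefore
$$-\langle\hat g,v\rangle\le2\Gamma\qquad\text{for all }v\in\mathcal C.\tag{7}$$

If $a+a'\ne0$, apply (7) to the point with zero $w$-part whose $y$- and $\tau$-parts both equal $\kappa(a+a')/\|a+a'\|$. In either case,
$$\kappa\|a\|\le\kappa\|a+a'\|\le2\Gamma.\tag{8}$$
If $\|w\|<3\omega$, then (iii) gives $\Gamma\ge\kappa s/2=1/(2\sqrt n)$.

Otherwise, take the point $v$ with zero $\tau$-part and with $w$-part $-w/(\sqrt n\|w\|)$. By the Cauchy–Schwarz inequality, it belongs to $\mathcal C$ and its $y$-part has norm at most $\kappa$. Now (ii), (7) and (8) give
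$$2\Gamma\ge\frac1{2\sqrt n}-\kappa\|a\|\ge\frac1{2\sqrt n}-2\Gamma.\qquad\square$$

Choose $\zeta>0$ with
$$\zeta N\le\min\left\{\frac\omega4,\ \frac1{40(A+1)\sqrt n}\right\},$$
and define
$$\Omega_\alpha^t=\operatorname{conv}\bigcup_{k=0}^t\big(U_\alpha\mathcal C_k+\zeta(N-k)\mathbb B\big),\qquad\Omega_\alpha=\Omega_\alpha^N .$$
Then $U_\alpha\mathcal C\subset\Omega_\alpha\subset U_\alpha\mathcal C+\zeta N\mathbb B\subset4\mathbb B$. The set $\Omega_\alpha^t$ depends only on $\alpha_1,\dots,\alpha_t$.

**Lemma D.3.** *Let $t\in[N]$. If*
$$\|U_\alpha^\top q-\mathsf P_{t-1}U_\alpha^\top q\|\le\zeta\|q\|/6,\tag{9}$$
*then the LMOs of $\Omega_\alpha$ and $\Omega_\alpha^t$ give the same answer to $q$.*

*Proof.* We first show that each $x\in\mathcal C$ has some $x'\in\mathcal C_t$ with $\mathsf P_{t-1}x'=\mathsf P_{t-1}x$. Set the free coordinates of rank above $t$ to zero. If the free coordinate of rank $t$ is $w_{j,i}$, also replace it by $\tau_j/\kappa+\sum_{i'\ge i}w_{j,i'}$, computed from $x$. This preserves $y_j$ and does not increase $\|w_j\|_1+\tau_j/\kappa$. All the constraints (6) thus remain valid.

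For $q=0$, both LMOs return $0$. For $q\ne0$, let
$$\mu_k=\min_{x\in\mathcal C_k}\langle q,U_\alpha x\rangle-\zeta(N-k)\|q\|.$$
By the preceding paragraph and (9), the minimum over $\mathcal C_t$ exceeds the minimum over $\mathcal C$ by at most $5\zeta\|q\|/6$. Hence $\mu_k\ge\mu_t+\zeta\|q\|/6$ for every $k>t$. The pieces with $k>t$ contribute to no minimizer, so the two sets have the same minimizers. □

### D.3 Completion of the proof

*Proof of Theorem 3.3.* The statement is invariant under rescaling the variable and the objective. We may therefore take $D=8$ and $G=A+1$, with $A$ from Lemma D.1. Set
$$n=\left\lfloor\frac1{400\epsilon^2}\right\rfloor,\qquad\omega=2\delta,\qquad I=\left\lfloor\frac\Delta{16AG\delta}\right\rfloor .$$
When $c$ is small enough in terms of $\nu$, the hypotheses give
$$n\ge\max\{16,GD/\epsilon\},\qquad1\le I\le D/\delta\le n^\nu,$$
$$A\omega\sqrt n\le1,\qquad A\omega I\le\min\{1,\Delta\}.$$
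Lemma D.1 therefore applies. Take $Q\ge360N/\zeta^2$. The function $f$ and the family $(\Omega_\alpha)$ have the required Lipschitz constant, initial suboptimality and diameter.

Let $T=Jn\le N-1$. Since $T\ge In/2$, we have $T\ge c\Delta GD^2/(\delta\epsilon^2)$ after decreasing $c$ if necessary. It suffices to treat algorithms that make exactly $T$ calls.

Fix the random seed of the algorithm and draw $\alpha$ uniformly. Consider an auxiliary run in which the $t$th query $q_t$ is answered by the LMO of $\Omega_\alpha^t$. Denote its output by $q_{T+1}$. For each $t\le T+1$, the vector $q_t$ depends only on $\alpha_1,\dots,\alpha_{t-1}$. Each coordinate of $U_\alpha^\top q_t$ of rank at least $t$ is thus a uniformly chosen entry of the corresponding block of $q_t$, so
$$\mathbb E\big[\|U_\alpha^\top q_t-\mathsf P_{t-1}U_\alpha^\top q_t\|^2\ \big|\ \alpha_1,\dots,\alpha_{t-1}\big]\le\frac{\|q_t\|^2}Q .$$
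By Markov's inequality and a union bound, (9) holds for every pair $(t,q_t)$ with probability at least $1-36N/(\zeta^2Q)\ge9/10$. On this event, Lemma D.3 and induction show that the true run coincides with the auxiliary run.

Suppose that this event occurs and that $\theta=q_{T+1}$ lies in $\Omega_\alpha$. Choose $x\in\mathcal C$ with $\|\theta-U_\alpha x\|\le\zeta N$. The coordinate $\tau_J$ has rank $N>T$, so (9) gives
$$\tau_J\le\zeta\|\theta\|/6+\zeta N\le\omega\le3\ell_J .$$
The closed ball of radius $\delta$ around $\theta$ lies in the open ball of radius $\omega$ around $U_\alpha x$. Lemma D.2 therefore applies to every $g\in\partial_\delta f(\theta)$, and
$$\mathcal G_\delta(\theta)\ge\frac1{8\sqrt n}-G\zeta N\ge\frac1{10\sqrt n}\ge2\epsilon .$$

For every seed, then, the output is infeasible or has gap at least $2\epsilon$ with probability at least $9/10$ over $\alpha$. Averaging over the seed shows that some fixed $\alpha$ has the asserted property. □
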